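\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Approximation Thresholds for Profit in\\ Budget-Constrained Product-Mix Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well the seller's profit can be approximated in polynomial time in the budget-constrained (arctic) Product-Mix auction. We group convex cost functions, separable or not, by how fast they fall when all quantities are reduced in proportion. Unless $\mathrm{P}=\mathrm{NP}$, the approximation threshold of each such class equals the largest gain from perfect price discrimination in a market with one good. The threshold is $2$ for convex supply constraints without production costs, $\pi-1$ for quadratic forms, and infinite for linear costs. A single algorithm, which scales down the competitive supply, comes arbitrarily close to every finite threshold. For separable piecewise-linear costs we give a second algorithm, whose guarantee is tight when profit is measured as a fraction of the payments in a competitive equilibrium.
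\end{abstract}

\section{Introduction}
The arctic Product-Mix auction sells several divisible goods to bidders with budgets. It originates in Klemperer's work for the government of Iceland \citep{klemperer} and has since been proposed for restructuring sovereign debt. The seller decides what to supply after seeing the bids, and Iceland wanted to keep the option of using the resulting market power \citep{glv}. We study the seller's optimization problem as formulated by \citet{fichtl}.

A \emph{market} consists of goods $1,\dots,n$, a finite set $\mathcal B$ of bids, and a cost function $\psi$. A bid has a non-zero vector $\bb\in\R^n_{\ge0}$ of values per unit and a budget $\beta_\bb>0$. Every good has positive value for some bid, and $B=\sum_\bb\beta_\bb$ is the total budget. The cost function $\psi:\R^n_{\ge0}\to[0,\infty]$ is convex, lower semi-continuous and non-decreasing, with $\psi(\mathbf 0)=0$. Infinite costs express supply constraints. At prices $\p\in\R^n_{>0}$, bid $\bb$ demands the bundles in
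\[
D^\bb(\p)=\arg\max\{\ip{\bb-\p}{\y}:\ \y\ge\mathbf 0,\ \ip{\p}{\y}\le\beta_\bb\}.
\]
Thus it buys only goods with the largest ratio $b_i/p_i$. It spends its whole budget if this ratio exceeds $1$, any part of it if the ratio equals $1$, and nothing otherwise.

An \emph{outcome} consists of prices $\p$ and bundles $\x^\bb\in D^\bb(\p)$, so outcomes are envy-free by definition. Its \emph{supply} is $\x=\sum_\bb\x^\bb$, its \emph{turnover} is $\ip\p\x$, and its \emph{profit} is $\ip\p\x-\psi(\x)$. (Fichtl calls the last quantity revenue.) The seller wants to attain
\[
\OPT=\sup\{\ip\p\x-\psi(\x):\ \p\text{ and }\x\text{ are the prices and supply of an outcome}\}.
\]
An outcome is a \emph{competitive equilibrium} if its supply maximizes $\ip\p\y-\psi(\y)$ over all $\y\ge\mathbf 0$. Such an outcome can be far from optimal: with linear costs its profit is zero.

We also consider a seller who can discriminate perfectly and charge every bid what it is willing and able to pay. Her profit is
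\[
W=\sup_{\z^\bb\ge\mathbf 0}\ \sum_\bb\min\{\beta_\bb,\ip\bb{\z^\bb}\}-\psi\Big(\sum_\bb\z^\bb\Big)\ \ge\ \OPT .
\]

\section{Contribution}
\citet{fichtl} showed that a procedure of Klemperer and DotEcon finds $\OPT$ by examining up to $|\mathcal B|^n n!$ price vectors. He asked for a proof of hardness and for efficient approximation algorithms. We answer both questions with matching bounds.

Our algorithm computes the competitive supply $\x$, auctions the quantities $\theta\x$ for polynomially many $\theta\in(0,1]$, and keeps the best outcome. We prove that its worst-case loss against $W$ is no larger than that of an optimal price in a market with \emph{one} good. We also prove that a better ratio is NP-hard to achieve, even against $\OPT$. This holds for every class of costs defined by a family of one-good cost curves (Theorem~\ref{thm:main}). The table gives examples.

\begin{center}
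\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\toprule
Class of costs & Threshold & Hard already for\\
\midrule
supply constraints only & $2$ & $\sum_i x_i\le1$\\
quadratic forms & $\pi-1$ & $(\sum_i x_i)^2$\\
$\psi(\theta\x)\le\theta^d\psi(\x)$ for $\theta\le1$, with $d>1$ & $1+\frac d{d-1}\int_0^1\ln\frac{d-1+y^d}{d\cdot y}\,\mathrm dy$ & $(\sum_i x_i)^d$\\
linear costs & $\infty$ & $\sum_i x_i$\\
\bottomrule
\end{tabular}
\end{center}

The applications use separable piecewise-linear costs. For these, let $R$ be the turnover of a competitive equilibrium. A second algorithm finds a profit $A$ with $\OPT\le A(1+\ln(R/A))+\varepsilon R$, and this trade-off is optimal unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:sep}). Finally, we characterize the families of cost curves that admit a constant ratio (Corollary~\ref{cor:dich}).

The closest earlier result is due to \citet{fgl}. They show that competitive equilibria maximize profit if each good has its own fixed supply and there are no other costs. By the first row of the table, one shared capacity moves the threshold from $1$ to $2$. Competitive equilibria can be computed in polynomial time for fixed supplies \citep{vazirani,gtv} and for separable piecewise-linear costs \citep{glv,bkl}, and we use these algorithms as subroutines. For fixed supplies, the equilibrium earns at least $W/2$; see \citet{cis}, and \citet{dpl} for one good. The upper bound in the first row can be derived from this fact, so the new part of that row is the hardness. \citet{cis} also prove APX-hardness of a different problem, in which bidders need not receive bundles they demand.

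With linear costs our problem resembles unit-demand envy-free pricing, for which super-constant lower bounds are known \citep{briest,cckk,cln}. Those bounds suggest the last row of the table but do not give exact constants. Reducing all quantities in proportion is an idea of \citet{ramsey}, and \citet{av} identify demand systems for which it is exactly optimal. The concave function $U$ below comes from the Eisenberg--Gale program for quasi-linear bidders \citep{cyz}. Our reduction borrows a device from hardness proofs for learning monomials, namely distributions with matching marginals, combined with noise \citep{fgkp,fgrw}.

\section{The Algorithm}
The algorithm first fixes the proportions in which the goods are supplied and then searches over the scale. Its guarantee therefore depends only on how the cost behaves along rays.

\begin{definition}
A \emph{cost curve} is a cost function $\varphi$ for one good that is finite at some positive quantity and is not identically zero. Let $\Gamma(\varphi)\in[1,\infty]$ be the infimum of all $g\ge1$ such that $W\le g\cdot\OPT$ in every one-good market with cost $\varphi$ and rational bids. For a non-empty family $\Phi$ of cost curves, let $\Gamma(\Phi)=\sup_{\varphi\in\Phi}\Gamma(\varphi)$.

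A cost function $\psi$ is \emph{$\Phi$-bounded} if for every $\x$ with $0<\psi(\x)<\infty$ there are $\varphi\in\Phi$ and $y$ with $0<\varphi(y)<\infty$ such that
\[
\frac{\psi(\theta\x)}{\psi(\x)}\le\frac{\varphi(\theta y)}{\varphi(y)}\qquad\text{for all }\theta\in[0,1].
\]
\end{definition}

For example, $\varphi(x_1+\dots+x_n)$ is $\{\varphi\}$-bounded. A cost function is $\{y^d\}$-bounded exactly when $\psi(\theta\x)\le\theta^d\psi(\x)$ for all $\x$ and $0<\theta\le1$.

In computational statements, values and budgets are rational. The algorithm accesses $\psi$ through an oracle that decides whether $\psi(\x)\le s$ for rational $\x$ and $s$. Its input includes a rational $r>0$ with $\psi(r,\dots,r)\le B/2$. Such an $r$ exists once goods that cannot be supplied at all are deleted. Hardness of approximation means that the corresponding gap problem is NP-hard.

\begin{theorem}\label{thm:main}
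Let $\Phi$ be a non-empty family of cost curves.
\begin{enumerate}
\item[(a)] Let $\varepsilon,\delta\in(0,1)$ be rational. If $\psi$ is $\Phi$-bounded, Algorithm~\ref{alg:main} returns an outcome with profit at least $(1-\varepsilon)W/\Gamma(\Phi)-\delta$. Its running time is polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.
\item[(b)] For every constant $g$ with $1\le g<\Gamma(\Phi)$ there is a $\varphi\in\Phi$ such that approximating $\OPT$ within a factor $g$ is NP-hard for markets with cost $\varphi(x_1+\dots+x_n)$.
\end{enumerate}
\end{theorem}

The algorithm does not need to know $\Phi$. For each fixed $\Phi$ the additive term $\delta$ can be removed, as explained at the end of Section~\ref{sec:costs}. We prove (a) here and (b) in Section~\ref{sec:lower}.

We use the following known fact. For every $\x\ge\mathbf 0$ there is an outcome with supply exactly $\x$ \citep{fgl}, and for rational data one can be computed exactly in polynomial time \citep{vazirani,gtv}. Goods with $x_i=0$ are simply priced above all values. Define
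\[
u_\bb(t)=\begin{cases}t&\text{if }t\le\beta_\bb,\\ \beta_\bb+\beta_\bb\ln(t/\beta_\bb)&\text{if }t>\beta_\bb,\end{cases}
\qquad
U(\y)=\max\Big\{\sum_\bb u_\bb(\ip\bb{\y^\bb}):\ \y^\bb\ge\mathbf 0,\ \sum_\bb\y^\bb\le\y\Big\}.
\]
These functions are concave. Let $b_{\min}$ be the smallest positive value in any bid, fix $M\ge B/b_{\min}$, and put
\[
X=\{\x\in[0,M]^n:\ \psi(\x)\le B\}.
\]

\begin{algorithm}[ht]
\caption{scaled\_supply}\label{alg:main}
\KwIn{A market, and accuracies $\varepsilon,\delta$}
\KwOut{An outcome}
Set $\lambda=\min\{1/2,\ \delta/(9B)\}$ and $M=B/b_{\min}$\;
Find a rational $\x\in X$ that maximizes $U-\psi$ over $X$ up to an error of $\lambda^2B$\;
Set $H=\sum_i x_i\max_\bb b_i$, and start a list with an outcome that sells nothing\;
\For{$\theta=1,\ 1-\varepsilon,\ (1-\varepsilon)^2,\dots$, up to and including the first $\theta$ with $\theta H\le\delta/3$}{
Add an outcome with supply $\theta\x$ to the list\;
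}
Estimate the profit of each listed outcome within $\delta/6$\;
\textbf{return} an outcome with the largest estimate\;
\end{algorithm}

The first lemma connects $U$ with outcomes. Given an outcome, write
\[
a_\bb=\min\big(\{1\}\cup\{p_i/b_i:b_i>0\}\big),\qquad t_\bb=\ip\bb{\x^\bb}.
\]
Then $a_\bb\bb\le\p$, and bid $\bb$ pays $a_\bb t_\bb$. This payment is at most $\beta_\bb$, with equality if $a_\bb<1$. Hence $a_\bb=u_\bb'(t_\bb)$.

\begin{lemma}\label{lem:U}
An outcome with supply $\x$ and turnover $R$ satisfies $U(\x)=\sum_\bb u_\bb(t_\bb)=R-\sum_\bb\beta_\bb\ln a_\bb$, and
\begin{equation}\label{eq:dual}
U(\y)\le\mu\ip\p\y-\sum_\bb\beta_\bb\ln\min\{1,\mu a_\bb\}\qquad\text{for all }\y\ge\mathbf 0,\ \mu\ge1.
\end{equation}
Moreover, $\theta\mapsto U(\theta\x)$ has derivative $R$ at $\theta=1$.
\end{lemma}
\begin{proof}
For $t\ge0$ and $0<a\le1$ we have $u_\bb(t)\le at-\beta_\bb\ln a$, with equality at $a=u'_\bb(t)$. Taking $a=\min\{1,\mu a_\bb\}$, for which $a\bb\le\mu\p$, and summing over the bids gives \eqref{eq:dual}. For $\mu=1$ and $\y=\x$ the bundles $\x^\bb$ attain this bound, which proves the first claim. Finally,
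\[
\sum_\bb u_\bb(\theta t_\bb)\le U(\theta\x)\le U(\x)+(\theta-1)R .
\]
At $\theta=1$ the two outer functions agree, and both have derivative $\sum_\bb a_\bb t_\bb=R$.
\end{proof}

The turnover is therefore a function $R(\x)$ of the supply alone. The case $\mu=1$ of \eqref{eq:dual} reads $U(\y)\le U(\x)+\ip\p{\y-\x}$, so the supply of every competitive equilibrium maximizes $U-\psi$. In this sense the algorithm starts from the competitive supply; the restriction to $X$ only makes the domain bounded.

For the rest of the section, let $0<\lambda\le1/2$ and let $\x\in X$ maximize $U-\psi$ over $X$ up to an error of $\lambda^2B$. The numbers $R$, $a_\bb$ and $t_\bb$ refer to an outcome with supply $\x$. For $\theta\in(0,1]$ put
\[
P(\theta)=R(\theta\x)/\theta,\qquad \Pi(\theta)=\theta P(\theta)-\psi(\theta\x).
\]
Here $\Pi(\theta)$ is the profit from supplying $\theta\x$. By Lemma~\ref{lem:U}, $P$ is the derivative of the concave function $\theta\mapsto U(\theta\x)$, which lies between $0$ and $\theta H$. Hence $P$ is non-increasing, $R=P(1)\le P(\theta)\le H$, and $U(\theta\x)=\int_0^\theta P$.

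\begin{lemma}\label{lem:first}
We have $W\le R-\psi(\x)+\sum_\bb\beta_\bb(1-a_\bb)+3\lambda B$.
\end{lemma}
\begin{proof}
In the definition of $W$ we may assume that no bid receives a good of value zero, that $w_\bb=\ip\bb{\z^\bb}$ is at most $\beta_\bb$, and that the objective is non-negative. Then $\z=\sum_\bb\z^\bb$ lies in $X$, and so does $\x'=(1-\lambda)\x+\lambda\z$.

Let $m_\bb=\max\{t_\bb,\beta_\bb\}$. The interval between $t_\bb$ and $(1-\lambda)t_\bb+\lambda w_\bb$ has length at most $\lambda m_\bb$, and its points are at least $t_\bb/2$. So $u'_\bb$ is $4\beta_\bb/m_\bb^2$-Lipschitz on it. This gives
\[
U(\x')\ge\sum_\bb u_\bb\big((1-\lambda)t_\bb+\lambda w_\bb\big)\ge U(\x)+\lambda\Big(\sum_\bb a_\bb w_\bb-R\Big)-2\lambda^2B .
\]
By the choice of $\x$ and the convexity of $\psi$, we also have $U(\x')-U(\x)\le\lambda(\psi(\z)-\psi(\x))+\lambda^2B$. Together these yield
\[
\sum_\bb a_\bb w_\bb-\psi(\z)\le R-\psi(\x)+3\lambda B.
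\]
The claim follows from $w_\bb\le a_\bb w_\bb+\beta_\bb(1-a_\bb)$.
\end{proof}

The next lemma is the step from many goods to one. It bounds the sum in Lemma~\ref{lem:first} by the turnover along a single ray, however the bids switch between goods on the way.

\begin{lemma}\label{lem:ray}
If $\x\ne\mathbf 0$, then $\displaystyle\sum_\bb\beta_\bb(1-a_\bb)\le R\int_0^1\ln\frac{P(\theta)}R\,\mathrm d\theta$.
\end{lemma}
\begin{proof}
Prices are positive, so $R>0$. Fix $\mu\ge1$, and choose $\tau\in[0,1]$ such that $P>\mu R$ on $(0,\tau)$ and $P\le\mu R$ on $(\tau,1]$. Lemma~\ref{lem:U} with $\y=\tau\x$ gives
\[
\sum_\bb\beta_\bb\ln\min\{1/a_\bb,\mu\}\le U(\x)-U(\tau\x)+\mu\tau R-R=R\int_0^1\Big(\min\Big\{\frac{P(\theta)}R,\mu\Big\}-1\Big)\mathrm d\theta .
\]
Integrate both sides against $\mu^{-2}\,\mathrm d\mu$ on $[1,\infty)$. The integrands are non-negative, and for $m\ge1$,
\[
\int_1^\infty\frac{\ln\min\{m,\mu\}}{\mu^2}\,\mathrm d\mu=1-\frac1m,\qquad
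\int_1^\infty\frac{\min\{m,\mu\}-1}{\mu^2}\,\mathrm d\mu=\ln m .\qedhere
\]
\end{proof}

It remains to solve a one-dimensional problem. For a cost curve $\varphi$ and a profit level $\rho>0$, define
\[
c=\inf_{y>0}\frac{\rho+\varphi(y)}y,\qquad Y(v)=\min\{y:\ vy-\varphi(y)\ge\rho\}\ \ (v>c),\qquad S_\varphi(\rho)=c\int_c^\infty\frac{Y(v)}v\,\mathrm dv .
\]
We have $0<c<\infty$, and $Y(v)$ is the least quantity that earns $\rho$ at price $v$. We need three elementary properties.

First, $vY(v)$ is non-increasing, since the same turnover requires a smaller quantity at a higher price. It is at least $\rho$, so $S_\varphi(\rho)\ge\rho$. Second, $S$ respects changes of units: if $\tilde\varphi(y)=\alpha\varphi(\alpha'y)$ with $\alpha,\alpha'>0$, then $S_{\tilde\varphi}(\alpha\rho)=\alpha S_\varphi(\rho)$. Third, let $\varphi_s(y)=sy$ for $y\le1$ and $\varphi_s(y)=\infty$ for $y>1$. This curve has $c=\rho+s$ and $Y(v)=\rho/(v-s)$. Thus $S_{\varphi_0}(\rho)=\rho$, and for $s>0$,
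\begin{equation}\label{eq:chord}
\frac{S_{\varphi_s}(\rho)}\rho=\Big(1+\frac\rho s\Big)\ln\Big(1+\frac s\rho\Big)\le1+\ln\Big(1+\frac s\rho\Big).
\end{equation}

\begin{proposition}\label{prop:upper}
Let $\varphi$ be a cost curve with $\varphi(1)=\psi(\x)$ and $\varphi(\theta)\ge\psi(\theta\x)$ for $\theta\in[0,1]$. If $\rho>0$ and $\Pi(\theta)\le\rho$ for all $\theta\in(0,1]$, then $W\le\rho+S_\varphi(\rho)+3\lambda B$.
\end{proposition}
\begin{proof}
If $\x=\mathbf 0$, all $a_\bb$ equal $1$ and Lemma~\ref{lem:first} suffices. Otherwise let $q=\max\{R,c\}$ and write $\ln^+=\max\{\ln,0\}$. For each $\theta$, the function $v\mapsto v+v\ln^+(P(\theta)/v)$ is non-decreasing. So Lemmas~\ref{lem:first} and~\ref{lem:ray} give
\[
W-3\lambda B\le q-\varphi(1)+q\int_0^1\ln^+\frac{P(\theta)}q\,\mathrm d\theta .
\]
Both $R$ and $c$ are at most $\rho+\varphi(1)$, so $q-\varphi(1)\le\rho$.

For $v>q$, the interval $\{\theta\in(0,1]:P(\theta)>v\}$ has length at most $Y(v)$. Otherwise it would contain $\theta=Y(v)$, and then $\Pi(\theta)>v\theta-\varphi(\theta)\ge\rho$. Hence
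\[
q\int_0^1\ln^+\frac{P(\theta)}q\,\mathrm d\theta\le q\int_q^\infty\frac{Y(v)}v\,\mathrm dv
=\int_1^\infty\frac{\mu q\,Y(\mu q)}{\mu^2}\,\mathrm d\mu
\le\int_1^\infty\frac{\mu c\,Y(\mu c)}{\mu^2}\,\mathrm d\mu=S_\varphi(\rho).\qedhere
\]
\end{proof}

Suppose that $\psi$ is $\Phi$-bounded. If $\psi(\x)>0$, Proposition~\ref{prop:upper} applies to a member of $\Phi$ after a change of units. If $\psi(\x)=0$, it applies to $\varphi_0$, whose $S$ is the smallest possible. In both cases, every positive upper bound $\rho$ on $\Pi$ satisfies
\begin{equation}\label{eq:upper}
W\le\Gamma^*(\Phi)\,\rho+3\lambda B,\qquad\text{where}\quad\Gamma^*(\Phi)=1+\sup_{\varphi\in\Phi,\ \rho'>0}\frac{S_\varphi(\rho')}{\rho'}.
\end{equation}
This bound is already tight for one good.

\begin{proposition}\label{prop:formula}
For every non-empty family $\Phi$ of cost curves, $\Gamma(\Phi)=\Gamma^*(\Phi)$.
\end{proposition}
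\begin{proof}
Letting $\lambda\to0$ and $\rho\downarrow\OPT$ in \eqref{eq:upper} shows $\Gamma\le\Gamma^*$. For the converse, fix $\varphi\in\Phi$ and $\rho>0$. We construct one-good markets with $\OPT\le\rho$ in which the supremum of $W$ is at least $\rho+S_\varphi(\rho)$.

Choose rational values with $0<v_0\le c<v_1<\dots<v_k$ and positive rational budgets $\beta_0,\dots,\beta_k$ such that $\sum_{l\ge j}\beta_l<v_jY(v_j)$ for $j\ge1$. A price $p\le c$ earns at most $\rho$ by the definition of $c$, and a price above $v_k$ earns nothing. For any other price, let $v_j$ be the least value with $v_j\ge p$. The turnover is $v_jy$ for some $y<Y(v_j)$, and at least $y$ units are sold. So the profit is less than $\rho$. Thus $\OPT\le\rho$.

Since $vY(v)$ is non-increasing, it can be approximated from below by step functions. Hence the supremum of
\[
S'=\sum_{j\ge1}\beta_j\Big(1-\frac c{v_j}\Big)=c\int_c^\infty\Big(\sum_{j:\,v_j\ge v}\beta_j\Big)\frac{\mathrm dv}{v^2}
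\]
over our choices is $S_\varphi(\rho)$. A discriminating seller collects $\beta_1,\dots,\beta_k$ with $Q=\sum_{j\ge1}\beta_j/v_j<Y(v_1)$ units. For any $y\ge Q$ she can sell $y-Q$ further units to bid $0$. As $v_0\to c$ and $\beta_0\to\infty$, her profit tends to $S'+cy-\varphi(y)$.

Let $\sigma=\sup_{y\ge Q}(cy-\varphi(y))$. We are done if $\sigma=\rho$, and also if $\sigma\ge0$ and $S_\varphi(\rho)=\infty$. If the infimum defining $c$ is attained at $y_0$, then $y_0\ge Y(v_1)>Q$ and $\sigma=\rho$. Otherwise the non-decreasing function $\varphi(y)/y$ tends to $c$ as $y\to\infty$. Then $cy-\varphi(y)$ is non-negative and concave, hence non-decreasing, so $0\le cy-\varphi(y)\le\sigma$ for all $y$. If $\sigma<\rho$, this forces $Y(v)\ge(\rho-\sigma)/(v-c)$ and $S_\varphi(\rho)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $A\ge0$ be the largest profit on the list. The returned outcome earns at least $A-\delta/3$, which settles the case $\Gamma(\Phi)=\infty$. The function $\Pi(\theta)/\theta=P(\theta)-\psi(\theta\x)/\theta$ is non-increasing. Rounding $\theta$ down to a value used by the algorithm therefore shows $\Pi(\theta)\le A/(1-\varepsilon)$. Below the last such value we have $\Pi(\theta)\le\theta H\le\delta/3$. So \eqref{eq:upper} and Proposition~\ref{prop:formula} give
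\[
W\le\Gamma(\Phi)\Big(\frac A{1-\varepsilon}+\frac\delta3\Big)+\frac\delta3,
\]
and the guarantee follows.

To find $\x$, we maximize the concave Lipschitz function $\sum_\bb u_\bb(\ip\bb{\y^\bb})-s$ over the compact convex set
\[
\y^\bb\ge\mathbf 0,\qquad\sum_\bb\y^\bb\in[0,M]^n,\qquad\psi\Big(\sum_\bb\y^\bb\Big)\le s\le B .
\]
This set has a membership oracle and contains the box $0\le y^\bb_i\le\min\{r,M\}/|\mathcal B|$, $B/2\le s\le B$. Over such a set, a nearly feasible and nearly optimal point can be found in time polynomial in the input length and the number of digits of accuracy \citep[Theorem~4.3.13]{gls}. Moving this point slightly towards the center of the box makes it feasible. The list has $O(1+\varepsilon^{-1}\log(1+H/\delta))$ entries. Each is computed in polynomial time, and its cost is estimated by bisection in $[0,B]$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}
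We replace the good of a one-good market by many varieties with a common cost, and we let each bid accept only some of them. A seller who can solve a hidden satisfiability problem can use the varieties to separate the bidders. If that problem has no solution, every offer that reaches a noticeable share of the bids of one value reaches nearly all bids of higher values. The following proposition is proved in the Appendix.

\begin{proposition}\label{prop:sets}
For all $k\ge1$ and $\eta\in(0,1)$ there are an integer $C$ and a polynomial-time algorithm with the following properties. Given a 3-CNF formula, it produces $n$ goods and explicit rational distributions $\mathcal D_1,\dots,\mathcal D_k$ on non-empty sets of goods. Every good occurs in some set.
\begin{enumerate}
\item[(i)] If the formula is satisfiable, there are disjoint sets of goods $T_1,\dots,T_k$ such that, for every $j$, a set drawn from $\mathcal D_j$ meets $T_j$ and no other $T_l$ with probability at least $1-\eta$. It contains any given good of $T_1\cup\dots\cup T_k$ with probability at most $C/n$.
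\item[(ii)] If the formula is unsatisfiable, the following holds for all sets of goods $T$ and all $j<l$. If a set drawn from $\mathcal D_j$ meets $T$ with probability at least $\eta$, then a set drawn from $\mathcal D_l$ meets $T$ with probability at least $1-\eta$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:reduction}
Fix a one-good market with cost curve $\varphi$, rational bids and total budget $B$, and write $W_1$ and $\OPT_1$ for its two profits. Let $\varepsilon>0$. For markets with cost $\varphi(x_1+\dots+x_n)$, total budget $B$ and the same positive values, it is NP-hard to distinguish
\[
\OPT\ge W_1-\varepsilon\qquad\text{from}\qquad\OPT\le\OPT_1+\varepsilon .
\]
In the first case, profit $W_1-\varepsilon$ can be earned by selling at most $C'/n$ units of each good, for an integer $C'$ that depends only on the fixed market and $\varepsilon$.
\end{proposition}
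\begin{proof}
Let the values be $v_1<\dots<v_k$ and the budgets $\beta_1,\dots,\beta_k$. We may assume $\varepsilon<W_1$, since otherwise the first case always holds. By compactness there are $w_j\in[0,\beta_j]$ with $W_1=\sum_jw_j-\varphi(y)$, where $y=\sum_jw_j/v_j>0$. Put $\tau=\varepsilon/(2B)<1$ and apply Proposition~\ref{prop:sets} with $\eta=\min\{\tau,\tau yv_1/B\}$. For each $j$ and each set $G$ in the support of $\mathcal D_j$, create a bid of \emph{type} $j$. It has budget $\beta_j\mathcal D_j(G)$, value $v_j$ for the goods in $G$, and value $0$ for the others.

Suppose the formula is satisfiable. Price the goods of $T_j$ at $v_j$, and all other goods above $v_k$. A bid of type $j$ whose set meets $T_j$ and no other $T_l$ is indifferent about how much it spends. Let it spend the fraction $(1-\tau)w_j/\beta_j$ of its budget. Give each remaining bid any bundle it demands; together these bids take at most $\eta B/v_1\le\tau y$ units. In total at most $y$ units are sold, and the turnover is at least $(1-\eta)(1-\tau)\sum_jw_j\ge\sum_jw_j-\varepsilon$. So the profit is at least $W_1-\varepsilon$. At most $CB/(nv_1)$ units of any good are sold.

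Suppose the formula is unsatisfiable, and take any outcome. Let $j$ be the least index for which a set drawn from $\mathcal D_j$ meets $T=\{i:p_i\le v_j\}$ with probability at least $\eta$. If there is no such index, the turnover is at most $\eta B\le\varepsilon$. Otherwise each type $l<j$ spends at most $\eta\beta_l$, and type $j$ buys only in $T$. A bid buys only the cheapest goods of its set, so by (ii) each type $l>j$ spends at most $\eta\beta_l$ outside $T$. Let $s\le\sum_{l\ge j}\beta_l$ be the amount that the types $l\ge j$ spend in $T$. The profit is at most
\[
s-\varphi(s/v_j)+\eta B .
\]
In the one-good market, an outcome with supply $s/v_j$ has price at least $v_j$, because demand exceeds $s/v_j$ at every lower price. Hence $s-\varphi(s/v_j)\le\OPT_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
As $g<\Gamma(\Phi)$, some one-good market with rational bids and a cost $\varphi\in\Phi$ has $W_1>g\cdot\OPT_1$. Apply Proposition~\ref{prop:reduction} with $\varepsilon$ so small that $W_1-\varepsilon>g(\OPT_1+\varepsilon)$.
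\end{proof}

\section{Particular Cost Functions}\label{sec:costs}
We call $\Gamma(\Phi)$ the \emph{threshold} of the $\Phi$-bounded costs. Proposition~\ref{prop:formula} lets us compute it.

\begin{corollary}\label{cor:values}
\begin{enumerate}
\item[(a)] Costs with values in $\{0,\infty\}$ have threshold $2$.
\item[(b)] For $d>1$, costs with $\psi(\theta\x)\le\theta^d\psi(\x)$ for $0<\theta\le1$ have threshold
\[
1+\frac d{d-1}\int_0^1\ln\frac{d-1+y^d}{d\cdot y}\,\mathrm dy .
\]
For $d=2$ this equals $\pi-1$.
\item[(c)] Let $\psi$ be arbitrary. If a competitive equilibrium has supply $\x$, turnover $R>0$ and cost $\gamma R$ with $0<\gamma<1$, then $W\le\big(1+\frac1\gamma\ln\frac1{1-\gamma}\big)\sup_{0<\theta\le1}\Pi(\theta)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The costs in (a) are the $\{\varphi_0\}$-bounded ones, and $S_{\varphi_0}(\rho)=\rho$.

For $\varphi(y)=y^d$, a change of units shows that $S_\varphi(\rho)/\rho$ is constant, so take $\rho=d-1$. Then $c=d$, and $Y$ is the inverse of $y\mapsto(d-1+y^d)/y$ on $(0,1)$. Exchanging the order of integration gives the formula in (b). For $d=2$ use $\int_0^1\ln(1+y^2)\,\mathrm dy=\ln2-2+\pi/2$ and $\int_0^1\ln(2y)\,\mathrm dy=\ln2-1$.

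In (c), $\x$ maximizes $U-\psi$ and lies in $X$ if $M$ is large. Apply Proposition~\ref{prop:upper} to $\varphi_s$ with $s=\gamma R$ and $\rho=\sup\Pi\ge(1-\gamma)R$, and let $\lambda\to0$. The middle term of \eqref{eq:chord} is increasing in $s/\rho$, which is at most $\gamma/(1-\gamma)$.
\end{proof}

Next, suppose that $\psi(\x)=\sum_i\psi_i(x_i)$, where each $\psi_i$ is piecewise linear up to a finite capacity and infinite beyond it, with explicitly listed rational slopes and breakpoints. For these costs a competitive equilibrium can be computed exactly in polynomial time \citep{glv,bkl}.

\begin{theorem}\label{thm:sep}
Consider markets with such separable piecewise-linear costs, given with a rational competitive equilibrium of turnover $R>0$. Let $\varepsilon>0$, and put $f(s)=s(1+\ln(1/s))$ with $f(0)=0$.
\begin{enumerate}
\item[(a)] We have $\OPT\le R$. In time polynomial in the input length and $1/\varepsilon$, one can find an outcome whose profit $A\ge0$ satisfies $\OPT/R\le f(A/R)+\varepsilon$.
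\item[(b)] For every rational $s\in(0,1)$ and fixed $\varepsilon<(f(s)-s)/2$, it is NP-hard to distinguish $\OPT/R\ge f(s)-\varepsilon$ from $\OPT/R\le s+\varepsilon$.
\end{enumerate}
\end{theorem}

The algorithm computes competitive equilibria in which marginal costs are replaced by marked-up average costs. Its analysis uses a substitution argument in the spirit of \citet{fgl}.

\begin{lemma}\label{lem:compare}
Consider two outcomes with prices $\p,\p^*$ and supplies $\x,\x^*$. If $\mathbf 0\le\z\le\x^*$, and $z_i\le x_i$ whenever $p^*_i\le p_i$, then $\ip{\p^*}\z\le\ip\p\x$.
\end{lemma}
\begin{proof}
Let $I=\{i:p^*_i>p_i\}$. A bid that buys a good $i\in I$ at $\p^*$ has $b_i/p_i>b_i/p_i^*\ge1$, and $b_i/p_i>b_j/p_j^*\ge b_j/p_j$ for all $j\notin I$. At $\p$ it therefore spends its whole budget in $I$. This proves $\sum_{i\in I}p_i^*z_i\le\sum_{i\in I}p_ix_i$. Outside $I$ the inequality holds term by term.
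\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(a) It suffices to obtain error $3\varepsilon$ when $1/\varepsilon\ge2$ is an integer. Let $\kappa_0$ be $\varepsilon R$ divided by the sum of the capacities. For positive $y$ within the capacity of good $i$, let $\kappa_i(y)$ be the least number $\kappa_0(1+\varepsilon)^m$, $m=0,1,\dots$, that is at least $\psi_i(y)/y$. This is a non-decreasing, left-continuous step function with polynomially many rational breakpoints. For $t=\varepsilon,2\varepsilon,\dots,1-\varepsilon$, compute a competitive equilibrium for the marginal costs $\kappa_i/(1-t)$ and the original capacities. Call its prices $\p^t$ and its supply $\x^t$. Return the outcome with the largest true profit $A$. Whenever $x^t_i>0$ we have $(1-t)p^t_i\ge\kappa_i(x_i^t)\ge\psi_i(x_i^t)/x_i^t$. Hence $A\ge t\ip{\p^t}{\x^t}$.

Let $\p^*,\x^*$ belong to any outcome with profit $A^*\ge0$, and let $\p^0,\x^0$ belong to the given equilibrium. Put $z_i=\min\{x_i^*,x_i^0\}$ if $p_i^*\le p_i^0$, and $z_i=x_i^*$ otherwise. Units beyond $x_i^0$ cost at least $p_i^0$ each, so $A^*\le\ip{\p^*}\z-\psi(\z)$. Lemma~\ref{lem:compare} gives $\ip{\p^*}\z\le R$. In particular $A^*\le R$ and $\psi(\z)\le R$.

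Let $Z(t)$ be the sum of $p_i^*z_i$ over the goods with $z_i>0$ and $(1-t)p_i^*>\kappa_i(z_i)$. This function is non-increasing and at most $R$. Let $t$ be one of the values used by the algorithm. If a good counted in $Z(t)$ has $p_i^*\le p_i^t$, then $p_i^t$ exceeds the modified marginal cost on $(0,z_i]$, so $x_i^t\ge z_i$. Lemma~\ref{lem:compare}, applied to the restriction of $\z$ to the counted goods, gives $Z(t)\le\ip{\p^t}{\x^t}\le A/t$. Since $\sum_{i:z_i>0}z_i\kappa_i(z_i)\le(1+\varepsilon)\psi(\z)+\varepsilon R$, we conclude that
\[
A^*\le\int_0^1Z(t)\,\mathrm dt+2\varepsilon R\le\int_0^1\min\{R,A/t\}\,\mathrm dt+3\varepsilon R=Rf(A/R)+3\varepsilon R .
\]

(b) Take one good with cost $\varphi(y)=y$. Choose rationals $s=t_1<\dots<t_k<1$, values $v_j=1/(1-t_j)$, and budgets with $\sum_{l\ge j}\beta_l=s/t_j$. Then $B=1$ and $\OPT_1=s$, while $W_1=\sum_j\beta_jt_j$ tends to $f(s)$ as the $t_j$ become dense in $[s,1]$. Apply Proposition~\ref{prop:reduction}, and give each good capacity $2$. This does not change $\OPT$, as an outcome with non-negative profit sells at most one unit. In a competitive equilibrium no price exceeds $1$, since the bids could not pay for the two units supplied. So every bid spends its whole budget, and $R=1$.
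\end{proof}

Finally, a constant ratio is possible exactly when reducing the quantity by a fixed factor always halves the average cost.

\begin{corollary}\label{cor:dich}
Suppose there is a $K>1$ with $\varphi(y/K)\le\varphi(y)/(2K)$ for all $\varphi\in\Phi$ and $y\ge0$. Then $\Gamma(\Phi)\le2+\ln(2K-1)$. If there is no such $K$, then $\Gamma(\Phi)=\infty$, and for every constant $g\ge1$ there is a $\varphi\in\Phi$ such that approximation within $g$ is NP-hard for the separable cost $\sum_i\varphi(x_i)$.
\end{corollary}
\begin{proof}
Suppose $K$ exists, and fix $\varphi\in\Phi$ and $\rho>0$. Then $\varphi(y)/y\to\infty$, so the infimum defining $c$ is attained at some $y_0$. Put $s=\varphi(y_0)$. From $(\rho+s)/K=cy_0/K\le\rho+s/(2K)$ we get $s\le2(K-1)\rho$. The curve $\varphi_s(y/y_0)$ lies above $\varphi$ and has the same $c$, so its $Y$ and $S$ are at least as large. Now use \eqref{eq:chord} and Proposition~\ref{prop:formula}.

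Suppose no $K$ exists, and let $\zeta\in(0,1)$. Failure for $K=2^m$ gives $\varphi\in\Phi$ and $y$ with $0<\varphi(y)<\infty$ and $\varphi(2y)\le2^{1+1/m}\varphi(y)$. For large $m$, a change of units thus gives $\varphi(1)=1$ and $\varphi(2)\le2+\zeta$. By convexity, $\varphi(t)\le t$ on $[0,1]$ and $\varphi(t)\ge t-\zeta$ everywhere. Rounding the two scale factors slightly down makes the change of units rational, and we still have
\[
\varphi(t)\le t\quad(0\le t\le1),\qquad\varphi(t)\ge(1-\zeta)t-\zeta\quad(t\ge0).
\]
Replacing the cost $\sum_ix_i$ by $\sum_i\varphi(x_i)$ therefore raises $\OPT$ by at most $\zeta(B+n)$, and it does not raise the cost of any bundle in $[0,1]^n$.

The one-good markets in the proof of Theorem~\ref{thm:sep}(b) have $B=1$, attain $W_1$ with at most one unit, and have unbounded ratio $W_1/\OPT_1$ as $s\to0$. Letting $\zeta\to0$ shows $\Gamma(\Phi)=\infty$. For hardness, apply Proposition~\ref{prop:reduction} to one of these markets to obtain a gap larger than $g$ with linear costs. Multiply all budgets by $n/C'$. This multiplies profits by $n/C'$, and the outcome for a satisfiable formula now has supply in $[0,1]^n$. Replacing the cost introduces an error of at most $\zeta(1+C')\,n/C'$. For a small enough constant $\zeta$ the gap remains larger than $g$.
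\end{proof}

\begin{remark}
Fix $\Phi$ with $\Gamma(\Phi)<\infty$, and let $K$ be as in Corollary~\ref{cor:dich}. Every $\Phi$-bounded cost satisfies $\psi(\x/K)\le\psi(\x)/(2K)$. Selling $rK^{-j}$ units of a good to a bid with $b_i>0$ shows
\[
W\ge\min\{\beta_\bb,b_irK^{-j}\}-B(2K)^{-j}\ge b_irK^{-j}/2
\]
for some $j$ that is polynomial in the input length. We can therefore choose $\delta\le\varepsilon W/\Gamma(\Phi)$ with $\log(1/\delta)$ polynomial. Algorithm~\ref{alg:main} then earns at least $(1-2\varepsilon)W/\Gamma(\Phi)$.
\end{remark}

\section{Conclusion}
For each class of $\Phi$-bounded costs, the approximability of the seller's profit is determined by markets with one good. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time search through supply vectors has a better worst-case constant than a search along the ray through the competitive supply. For separable piecewise-linear costs, markups on average cost give the best guarantee relative to the competitive turnover. We have not determined the threshold for separable strictly convex costs such as $\sum_ix_i^2$. Our upper bound $\pi-1$ applies to this cost, but the matching lower bound uses a cost that the goods share.

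\appendix
\section{Proof of Proposition~\ref{prop:sets}}
We reduce from Label Cover. An instance is a bipartite graph $(V,V',E)$, in which vertices on the same side have the same degree, with a map $\sigma_e:\Sigma\to\Sigma'$ for every edge. A labeling $\ell$ assigns elements of $\Sigma$ to $V$ and elements of $\Sigma'$ to $V'$. It satisfies $e=(u,w)$ if $\sigma_e(\ell(u))=\ell(w)$.

We use the following consequence of the PCP theorem and parallel repetition \citep{almss,raz,feige}. For every $\xi>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time map from 3-CNF formulas to instances with two properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\xi$ of them.

We first construct distributions that, for an unsatisfiable formula, meet every set with nearly the same probability. Fix $\eta_0\in(0,1)$. Choose integers $h\ge2k/\eta_0$ and $m$ with $(1-h^{-2})^m\le\eta_0/2$, and take $\xi=\eta_0/(2h^2m^2)$. The goods are the triples in $V\times\Sigma\times\{1,\dots,k\}$ and one extra good. A set $G$ is drawn from $\mathcal E_j$ as follows.
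\begin{enumerate}
\item Choose $w\in V'$ uniformly. Choose $h$ edges $e_t=(u_t,w)$, $t=1,\dots,h$, at $w$ uniformly and independently.
\item Independently for each $(a',l)\in\Sigma'\times\{1,\dots,k\}$, choose a set $Z_{a',l}\subseteq\{1,\dots,h\}$. If $l=j$, it is a uniformly random singleton. If $l\ne j$, it is $\{1,\dots,h\}$ with probability $1/h$ and empty otherwise.
\item Put $(u_t,a,l)$ into $G$ whenever $t\in Z_{\sigma_{e_t}(a),l}$.
\item Add each good whose first component is among $u_1,\dots,u_h$ independently with probability $h^{-2}$. Add the extra good.
\end{enumerate}
In both cases of step 2, a given index $t$ lies in $Z_{a',l}$ with probability $1/h$. The sample space has polynomial size. By step 4, $G$ is non-empty and every good occurs in some $G$.

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, there are disjoint sets of triples $T_1,\dots,T_k$ such that, for every $j$, a set drawn from $\mathcal E_j$ meets $T_j$ and no other $T_l$ with probability at least $1-\eta_0$.
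\end{lemma}
\begin{proof}
Let $\ell$ satisfy all edges, and put $T_l=\{(u,\ell(u),l):u\in V\}$. Step 3 adds a good of $T_l$ exactly when $Z_{\ell(w),l}$ is non-empty. This always happens for $l=j$, and it has probability $1/h$ for $l\ne j$. Step 4 adds a good of $T_l$ with probability at most $h\cdot h^{-2}$. The total failure probability is at most $2k/h\le\eta_0$.
\end{proof}

\begin{lemma}\label{lem:no}
If the formula is unsatisfiable, then for every set of goods $T$ the probabilities of meeting $T$ under $\mathcal E_1,\dots,\mathcal E_k$ differ by at most $\eta_0$.
\end{lemma}
\begin{proof}
If $T$ contains the extra good, all these probabilities are $1$. Otherwise let $T^u=\{(a,l):(u,a,l)\in T\}$. Condition on step 1, which does not depend on $j$, and put
\[
J_t=\{(\sigma_{e_t}(a),l):(a,l)\in T^{u_t}\}.
\]
There are three cases.

In the first case, some $T^{u_t}$ has more than $m$ elements. Then step 4 alone meets $T$ with probability at least $1-\eta_0/2$, so the conditional probabilities differ by at most $\eta_0/2$.

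In the second case, all $T^{u_t}$ have at most $m$ elements and $J_1,\dots,J_h$ are pairwise disjoint. Step 3 misses $T$ exactly when $t\notin Z_{a',l}$ for all $t$ and all $(a',l)\in J_t$. These events concern distinct sets $Z_{a',l}$, so they all occur with probability $(1-1/h)^{|J_1|+\dots+|J_h|}$ for every $j$. Step 4 is independent of step 2 and does not depend on $j$. Thus the conditional probabilities are equal.

In the third case there are $t\ne t'$ with $|T^{u_t}|,|T^{u_{t'}}|\le m$ and $J_t\cap J_{t'}\ne\emptyset$. Let $q$ be the probability of this event for one fixed pair $t\ne t'$. We bound $q$ with a random labeling. A vertex $u\in V$ with $1\le|T^u|\le m$ receives the first component of a uniformly random element of $T^u$, and the other vertices of $V$ receive a fixed label. A vertex $w\in V'$ picks a uniformly random edge $\tilde e=(\tilde u,w)$, draws a fresh label $\tilde a$ for $\tilde u$ by the same rule, and receives $\sigma_{\tilde e}(\tilde a)$.

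A uniformly random edge, together with the edge picked by its endpoint in $V'$, is distributed like $(e_t,e_{t'})$. When the event above holds for these two edges, the first is satisfied with probability at least $1/m^2$. Hence $q/m^2\le\xi$. The third case therefore has probability at most $h^2m^2\xi=\eta_0/2$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sets}]
Choose an integer $L\ge1$ with $e^{-L\eta/2}\le\eta$, and put $\eta_0=\eta/(2L^k)$. Let $\mathcal D_j$ be the distribution of the union of $L^j$ independent sets drawn from $\mathcal E_j$. Since $L^k$ is a constant, it can be listed in polynomial time.

If the formula is satisfiable, Lemma~\ref{lem:yes} and a union bound give the first part of (i), with failure probability at most $L^k\eta_0\le\eta$. Each $u_t$ is uniform in $V$, so a given triple is drawn with probability at most $L^kh/|V|$. As $n\le2k|\Sigma||V|$, the second part holds with $C=2k|\Sigma|hL^k$.

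Now let the formula be unsatisfiable, let $j<l$, and suppose a set drawn from $\mathcal D_j$ meets $T$ with probability at least $\eta$. Under $\mathcal E_j$ this probability is at least $\eta/L^j$. By Lemma~\ref{lem:no}, under $\mathcal E_l$ it is at least $\eta/L^j-\eta_0\ge\eta/(2L^j)$. A set drawn from $\mathcal D_l$ therefore misses $T$ with probability at most
\[
\Big(1-\frac\eta{2L^j}\Big)^{L^l}\le e^{-L\eta/2}\le\eta .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem[Armstrong and Vickers(2018)]{av} M.~Armstrong and J.~Vickers. Multiproduct pricing made simple. \emph{Journal of Political Economy}, 126(4):1444--1471, 2018.
\bibitem[Arora et~al.(1998)]{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.
\bibitem[Baldwin et~al.(2026)]{bkl} E.~Baldwin, P.~Klemperer, and E.~Lock. Solving the Arctic product-mix auction. arXiv:2609.36346, 2026.
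\bibitem[Briest(2008)]{briest} P.~Briest. Uniform budgets and the envy-free pricing problem. In \emph{ICALP}, 2008.
\bibitem[Caragiannis et~al.(2026)]{cis} I.~Caragiannis, A.~B. Ipsen, and S.~Skoulakis. Revenue guarantees in autobidding platforms. arXiv:2602.14815, 2026.
\bibitem[Chalermsook et~al.(2012)]{cckk} P.~Chalermsook, J.~Chuzhoy, S.~Kannan, and S.~Khanna. Improved hardness results for profit maximization pricing problems with unlimited supply. In \emph{APPROX}, 2012.
\bibitem[Chalermsook et~al.(2013)]{cln} P.~Chalermsook, B.~Laekhanukit, and D.~Nanongkai. Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. In \emph{FOCS}, 2013.
\bibitem[Chen et~al.(2007)]{cyz} L.~Chen, Y.~Ye, and J.~Zhang. A note on equilibrium pricing as convex optimization. In \emph{WINE}, 2007.
\bibitem[Dobzinski and Paes~Leme(2014)]{dpl} S.~Dobzinski and R.~Paes~Leme. Efficiency guarantees in auctions with budgets. In \emph{ICALP}, 2014.
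\bibitem[Feige(1998)]{feige} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.
\bibitem[Feldman et~al.(2009)]{fgkp} V.~Feldman, P.~Gopalan, S.~Khot, and A.~K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM Journal on Computing}, 39(2), 2009.
\bibitem[Feldman et~al.(2012)]{fgrw} V.~Feldman, V.~Guruswami, P.~Raghavendra, and Y.~Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM Journal on Computing}, 41(6), 2012.
\bibitem[Fichtl(2022)]{fichtl} M.~Fichtl. Computing candidate prices in budget-constrained Product-Mix auctions. arXiv:2208.02633, 2022.
\bibitem[Finster et~al.(2025)]{fgl} S.~Finster, P.~W. Goldberg, and E.~Lock. Competitive and revenue-optimal pricing with budgets. arXiv:2310.03692, version of April 2025.
\bibitem[Garg et~al.(2026a)]{glv} J.~Garg, E.~Lock, and V.~V. Vazirani. Efficiently restructuring sovereign debt via Arctic auctions with convex costs. arXiv:2606.09631, 2026.
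\bibitem[Garg et~al.(2026b)]{gtv} J.~Garg, S.~Taherijam, and V.~V. Vazirani. A strongly polynomial algorithm for Arctic auctions. arXiv:2604.24756, 2026.
\bibitem[Gr\"otschel et~al.(1988)]{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem[Klemperer(2018)]{klemperer} P.~Klemperer. Product-mix auctions. Working paper, Nuffield College, Oxford, 2018.
\bibitem[Ramsey(1927)]{ramsey} F.~P. Ramsey. A contribution to the theory of taxation. \emph{The Economic Journal}, 37(145), 1927.
\bibitem[Raz(1998)]{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.
\bibitem[Vazirani(2025)]{vazirani} V.~V. Vazirani. Arctic auctions, linear Fisher markets, and rational convex programs. arXiv:2511.21637, 2025.
\end{thebibliography}

\end{document}
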